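\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\bwLs}{bw^*\text{-}Limsup}
\DeclareMathOperator*{\sLs}{s\text{-}Limsup}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\BB}{\mathbb B}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Representation formulas for perturbations of maximal monotone operators of type (D) in arbitrary Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

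\begin{abstract}
Let $A$ be a maximal monotone operator on a real Banach space, let $x\in D(A)$, and let $K$ be the set of weak$^*$ limits of bounded nets of values $y^*\in Ay$ as $y\to x$, $y\ne x$. Tran, Nguyen and Hien recovered $Ax$ from $K$ when $A$ is of type (D) and the dual space is strictly convex. We assume nothing about the space, and only require that $A=S+B$, where $S,B$ are maximal monotone, $D(S)\cap\inte D(B)\neq\varnothing$, and near $x$ the operator $S$ deviates from one of type (D) with relative bound less than $1$. We show that $K$ is then either $Ax$ or its boundary, and give a compactness criterion that decides which. In particular, in infinite dimensions $K=Ax$ for every maximal monotone operator whose domain has an interior point. Examples show that relative bound $1$ is not allowed, and that norm limits cannot replace weak$^*$ limits in this generality.
\end{abstract}

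\section{Introduction}

A classical theorem of convex analysis rebuilds the subdifferential of a convex function on $\mathbb R^n$ from limits of nearby gradients and a normal cone \cite[Theorem 25.6]{Ro1}. It is natural to ask for a similar description of the values of a maximal monotone operator $A$ on a Banach space $X$. The graph of $A$ need not be norm$\times$weak$^*$ closed \cite{BFG}, so one works with the set $K_A(x)$ of weak$^*$ limits of \emph{bounded} nets of values taken at points $y\to x$, $y\ne x$.

Borwein and Yao \cite{BY} treated operators whose domains have interior points. Their formula uses a weak$^*$ closed convex hull and a normal cone, and it allows the nearby points to be restricted to a dense set. Hantoute and Nguyen \cite{HN} needed no interior points in Hilbert spaces, where they identified the norm limits of nearby values with the boundary of $Ax$. Nguyen and Khanh \cite{NK} carried this over to uniformly convex spaces with uniformly convex duals. Tran, Nguyen and Hien \cite[Theorem 3.1]{TNH} then reached nonreflexive spaces. For $A$ of Gossez's type (D) and $X^*$ strictly convex, they proved
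\begin{equation}\label{old}
Ax=\co\overline{K_A(x)}+N_{\overline{D(A)}}(x),
\end{equation}
and they obtained a version with norm limits when $X^*$ also has the w$^*$-Kadec-Klee property. (The case $D(A)=\{x\}$, where $K_A(x)$ is empty, has to be excluded.)

The proof of \eqref{old} rests on an approximate form of Minty's surjectivity theorem. That form characterizes type (D) \cite{MS2}, so it is unavailable for every other operator, even for some bounded linear skew operators on $\ell^1$ \cite{Go2}. The recent counterexamples to Rockafellar's sum conjecture \cite{Yang,Bot} show how irregular operators outside type (D) can be.

Here we weaken the hypotheses of \eqref{old} and sharpen its conclusion. The space $X$ is arbitrary, and type (D) is replaced by condition (H) of Definition \ref{def}. This condition allows a relatively bounded deviation from type (D) near $x$, followed by the addition of any maximal monotone operator under Rockafellar's interior condition. It holds at every point of the domain for operators of type (D) and for operators with $\inte D(A)\ne\varnothing$. If $D(A)$ is closed and convex, it holds on a dense relatively open subset of $D(A)$. Under (H) we compute $K_A(x)$ exactly:
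\[
K_A(x)=\begin{cases}\bd Ax&\text{if the polar of $Ax-x^*$ in $X$ is compact for some $x^*\in Ax$,}\\ Ax&\text{otherwise.}\end{cases}
\]
Thus \eqref{old} holds without the closure when $D(A)\ne\{x\}$, and in the second case the convex hull and the normal cone are superfluous too. Condition (H) is sufficient; we do not claim that it is necessary.

Our substitute for Minty's theorem solves the resolvent inclusion up to an error that is bounded and vanishes on a prescribed finite-dimensional subspace. The resulting inequality is a weak$^*$ variant of Simons' quasidensity \cite{Si}. To obtain it we combine the iteration of Marques Alves and Svaiter \cite{MS1} with partitions of unity, as in Michael's selection theorem \cite{Mi}, and then apply Kakutani's fixed point theorem. Relative bounds less than $1$ are familiar from the perturbation theory of monotone operators in reflexive spaces; see \cite{BCP}.

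Section \ref{s2} collects notation and known facts. Section \ref{s3} contains a formula for the faces of $Ax$ and the main result, Theorem \ref{main}. In Section \ref{s4} we extend the support function formula of \cite{TNH} to operators satisfying (H). Section \ref{s5} gives two counterexamples in every nonreflexive space with separable dual.

\section{Preliminaries}\label{s2}

Let $X$ be a real Banach space, viewed as a subspace of $X^{**}$. The closed unit balls of $X$ and $X^*$ are $\BB$ and $\BB^*$. Unless weak$^*$ is specified, closures, interiors and boundaries refer to the norm. We write $\sigma_C$ for the support function of a set $C$, and put $\dist(\cdot,\varnothing)=+\infty$ and
\[
N_C(x)=\{x^*\in X^*:\la x^*,y-x\ra\le0\ \ \forall y\in C\}\qquad(x\in C\subset X).
\]
The family $\mathcal E$ of finite-dimensional subspaces of $X$ is directed by inclusion, and $E^\perp\subset X^*$ is the annihilator of $E\in\mathcal E$. For $p=(a,a^*)\in X^{**}\times X^*$ let
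\[
c(p)=\la a^*,a\ra,\qquad \|p\|^2=\|a\|^2+\|a^*\|^2 .
\]
Then $|c(p)|\le\frac12\|p\|^2$, and
\begin{equation}\label{quad}
c(\lambda p+(1-\lambda)q)=\lambda c(p)+(1-\lambda)c(q)-\lambda(1-\lambda)c(p-q).
\end{equation}
A point $p$ is \emph{monotonically related} to a set $G$ if $c(p-q)\ge0$ for all $q\in G$.

Let $A:X\rightrightarrows X^*$ be maximal monotone, with domain $D(A)$ and graph $Gr(A)$. We use the following facts.
\begin{itemize}
\item[(F1)] For $x\in D(A)$, the set $Ax$ is convex and weak$^*$ closed, and $Ax+N_{\overline{D(A)}}(x)=Ax$. If $y_i\to y$ and a bounded net $y_i^*\in Ay_i$ converges weak$^*$ to $y^*$, then $y^*\in Ay$. These are direct consequences of maximality.
\item[(F2)] If $\inte D(A)\ne\varnothing$, then $\overline{D(A)}$ is convex, its interior is $\inte D(A)$, and $A$ is locally bounded at each point of this interior \cite{Ro2}.
\item[(F3)] Let $g_A(p)=-\inf_{q\in Gr(A)}c(p-q)$. The Fitzpatrick function $F_A=g_A+c$ is proper, convex and lower semicontinuous, and $g_A\ge0$ with equality exactly on $Gr(A)$ \cite{Fi}. Evaluating $F_A$ at a midpoint and using \eqref{quad} gives
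\begin{equation}\label{mid}
-c(p-q)\le 2g_A(p)+2g_A(q)\qquad(p,q\in X\times X^*).
\end{equation}
\end{itemize}

\begin{definition}[\cite{Go1}]
A maximal monotone operator $T$ is of \emph{type (D)} if each $(z^{**},z^*)\in X^{**}\times X^*$ monotonically related to $Gr(T)$ is the weak$^*\times$norm limit of a bounded net in $Gr(T)$.
\end{definition}

Subdifferentials of proper lower semicontinuous convex functions are of type (D) \cite{Go1}. If $T$ is of type (D), so is $u\mapsto T(z+tu)-z^*$ for $t>0$. The definition also implies $\inf_{q\in Gr(T)}c((z^{**},z^*)-q)\le0$ for every $(z^{**},z^*)$. Since $F_T=c$ on $Gr(T)$, the conjugate of $F_T$ therefore satisfies
\begin{equation}\label{NI}
F_T^*(z^*,z^{**})\ge\la z^{**},z^*\ra\qquad(z^*\in X^*,\ z^{**}\in X^{**}).
\end{equation}

For $x\in D(A)$ and $v\in X$, the \emph{face} of $Ax$ in the direction $v$ is
\[
A(x;v)=\{x^*\in Ax:\la x^*,v\ra=\sigma_{Ax}(v)\}=\partial\sigma_{Ax}(v).
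\]
As in \cite{TNH}, the symbols $\bwLs$ and $\sLs$ denote the sets of weak$^*$ limits of bounded nets of values and of norm limits of values, respectively, along the indicated norm convergence of the arguments. Thus
\[
K_A(x)=\bwLs_{y\to x,\ y\ne x}Ay ,
\]
and $K_A(x)\subset Ax$ by (F1). Finally, if $x\in D(A)$, $y\neq x$ and $y^*\in Ay$, monotonicity gives
\begin{equation}\label{out}
\sigma_{Ax}(y-x)\le\la y^*,y-x\ra,\qquad\text{and hence}\qquad y^*\notin\inte Ax .
\end{equation}

\section{Representation formulas beyond type (D)}\label{s3}

We first state our hypothesis. We then prove a solvability result for the resolvent inclusion and deduce the representation formulas from it.

\begin{definition}\label{def}
(a) A maximal monotone operator $S$ is \emph{close to type (D) at $x$} if there are a maximal monotone operator $T$ of type (D) with $x\in D(T)$, a neighborhood $U$ of $x$, and a continuous nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ such that
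\begin{gather}
\dist(u^*,Sy)\le\psi(\|u^*\|)\qquad(y\in U,\ u^*\in Ty),\label{close}\\
\sup_{s\ge0}\,(s-\psi(s))=+\infty.\label{growth}
\end{gather}
(b) An operator $A$ \emph{satisfies (H) at $x\in D(A)$} if $A=S+B$, where $S$ and $B$ are maximal monotone, $S$ is close to type (D) at $x$, and $D(S)\cap\inte D(B)\ne\varnothing$.
\end{definition}

The model case is $\psi(s)=ks+M$ with \emph{relative bound} $k\in[0,1)$. No monotonicity is required of the difference between $S$ and $T$, and all the data may depend on $x$.

The first lemma solves a family of inclusions for $T$ approximately, with continuous dependence on the parameter.

\begin{lemma}\label{sel}
Let $T$ be maximal monotone of type (D) and let $\Xi$ be a compact metric space. Let $W_\xi\subset X^*$, $\xi\in\Xi$, be nonempty convex weak$^*$ compact sets, depending continuously on $\xi$ in the Hausdorff metric. For every $\eta>0$ there is a norm continuous map $\xi\mapsto(u_\xi,u^*_\xi)\in Gr(T)$ such that
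\[
\tfrac12\|u_\xi\|^2+\sigma_{W_\xi}(u_\xi)+\tfrac12\dist(-u_\xi^*,W_\xi)^2+\la u^*_\xi,u_\xi\ra<\eta\qquad(\xi\in\Xi).
\]
\end{lemma}

\begin{proof}
Suppose that $f$ is convex and that $f$ and $f^*$ are finite and continuous. Put $G(u,u^*)=f(u)+f^*(-u^*)$, so that $G+c\ge0$. By Fenchel duality there is $(z^*,z^{**})$ with
\[
\inf(F_T+G)=-F_T^*(z^*,z^{**})-f^*(-z^*)-f^{**}(z^{**}).
\]
This is at most $0$ by \eqref{NI} and the Fenchel--Young inequality. Now let $(G_\xi)$ be a family of such functions, with $\xi\mapsto G_\xi(p)$ continuous for each $p$, and let $\eps>0$. The open sets $\{\xi:F_T(p)+G_\xi(p)<\eps\}$, $p\in X\times X^*$, cover $\Xi$. Since $F_T+G_\xi$ is convex, a finite partition of unity yields a continuous map $p:\Xi\to X\times X^*$ with
\begin{equation}\label{pu}
F_T(p(\xi))+G_\xi(p(\xi))<\eps\qquad(\xi\in\Xi).
\end{equation}

Apply this first to $f_\xi=\frac12\|\cdot\|^2+\sigma_{W_\xi}$, whose conjugate is $\frac12\dist(\cdot,W_\xi)^2$, with $\eps\le1$. Call the resulting family $G^0_\xi$ and the resulting map $p_0$. Then $g_T(p_0(\xi))<\eps$ and $(G^0_\xi+c)(p_0(\xi))<\eps$. The function $F_T$ has a continuous affine minorant, and $G^0_\xi$ grows quadratically, uniformly in $\xi$. Hence $p_0(\Xi)$ lies in a ball independent of $\eps$.

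Put $\eps_n=4^{-n}\eps$, and suppose that $p_n(\xi)=(a_\xi,a_\xi^*)$ is continuous with $g_T(p_n)<\eps_n$. Using \eqref{pu} with $\eps_{n+1}$ and the functions $u\mapsto\frac12\|u-a_\xi\|^2-\la a^*_\xi,u\ra$, we get a continuous $p_{n+1}$ with
\[
g_T(p_{n+1})+\tfrac12\|p_{n+1}-p_n\|^2+c(p_{n+1}-p_n)<\eps_{n+1}\quad\text{on }\Xi .
\]
Thus $g_T(p_{n+1})<\eps_{n+1}$, and \eqref{mid} gives $\frac12\|p_{n+1}-p_n\|^2\le2\eps_n+2\eps_{n+1}$. So $(p_n)$ converges uniformly to a continuous map $p$ with $\|p-p_0\|\le6\sqrt\eps$. By (F3), $p$ takes its values in $Gr(T)$. The functions $G^0_\xi+c$ are Lipschitz on bounded sets, uniformly in $\xi$. Therefore $(G^0_\xi+c)(p(\xi))<\eta$ for all $\xi$ if $\eps$ is small enough.
\end{proof}

The second lemma replaces $B$ by an everywhere defined map of linear growth.

\begin{lemma}\label{trunc}
Let $B$ be maximal monotone, $x_0\in\inte D(B)$, $0\in Bx$ and $R>0$. There are $L\ge0$ and a map $B_R:X\rightrightarrows X^*$ with nonempty convex values, whose graph is closed under norm$\times$weak$^*$ limits of bounded nets, such that for all $y\in X$ and $b^*\in B_Ry$:
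\begin{itemize}
\item[(i)] $\|b^*\|\le L(1+\|y\|)$;
\item[(ii)] $\la b^*,y-x\ra\ge0$;
\item[(iii)] if $\la b^*,y-x_0\ra<R$, then $b^*\in By$.
\end{itemize}
\end{lemma}

\begin{proof}
We may translate so that $x_0=0$. Let $b^*\in B_Ry$ mean that, for some $\lambda\in[0,1]$,
\[
b^*\in B(\lambda y),\qquad \lambda\,(\la b^*,y\ra-R)\le0,\qquad(1-\lambda)(\la b^*,y\ra-R)\ge0 .
\]
Property (iii) is clear, and the closedness follows from (F1). Adding $\la b^*,\lambda y-x\ra\ge0$ and $(1-\lambda)\la b^*,y\ra\ge0$ gives (ii). By (F2), $B$ is bounded by some $m$ on a ball $\gamma\BB\subset D(B)$. Monotonicity against the points of this ball yields
\begin{equation}\label{int}
\gamma\|b^*\|\le\la b^*,z\ra+m(\|z\|+\gamma)\qquad(b^*\in Bz),
\end{equation}
and (i) follows with $z=\lambda y$.

To prove convexity, let $b_1^*,b_2^*\in B_Ry$ correspond to $\lambda_1\le\lambda_2$. The case $\lambda_1=\lambda_2$ is clear. Otherwise $\la b_1^*,y\ra\ge R\ge\la b_2^*,y\ra$, and monotonicity forces equality throughout. By \eqref{quad}, every point of the segment joining $(\lambda_1y,b_1^*)$ and $(\lambda_2y,b_2^*)$ is monotonically related to $Gr(B)$, so it lies in $Gr(B)$. Hence $[b_1^*,b_2^*]\subset B_Ry$.

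It remains to show that $B_Ry\ne\varnothing$. Let $I$ be the set of $\lambda\in[0,1]$ for which some $b^*\in B(\lambda y)$ has $\la b^*,y\ra\le R$. It is closed by \eqref{int} and (F1). If $I=\varnothing$, use $\lambda=0$, and if $1\in I$, use $\lambda=1$. Otherwise let $\lambda=\max I<1$, with corresponding $b_1^*$. By convexity of $B(\lambda y)$, it suffices to find $b_2^*\in B(\lambda y)$ with $\la b_2^*,y\ra\ge R$. If $\lambda y\in\inte D(B)$, take a weak$^*$ cluster point of elements of $B(\lambda'y)$ as $\lambda'\downarrow\lambda$. If not, (F2) provides a nonzero $n^*\in N_{\overline{D(B)}}(\lambda y)$. Then $\la n^*,\lambda y\ra\ge\gamma\|n^*\|>0$, and we add a large multiple of $n^*$ to $b_1^*$.
\end{proof}

We can now prove the substitute for Minty's theorem. It is essential that the bounds do not depend on the subspace $E$.

\begin{proposition}\label{minty}
Let $A$ satisfy (H) at $x\in D(A)$, and let $\kappa>0$. There are $C,r,t_0>0$ with the following property. For all $t\in(0,t_0]$, $\eta\in(0,1]$, $v\in\kappa\BB$, $z^*\in\kappa\BB^*$ and $E\in\mathcal E$, there exist $w\in C\BB$, $e^*\in E^\perp\cap r\BB^*$ and $y^*\in A(x+tw)$ such that $\|y^*\|\le C+r+\kappa$ and
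\begin{equation}\label{key}
\tfrac12\|w-v\|^2+\tfrac12\|y^*-z^*-e^*\|^2+\la y^*-z^*,w-v\ra<\eta .
\end{equation}
If $U=X$, one can take $t_0=1$. If $B=0$ and $\psi$ is a constant $M$, one can take any $r>2M$.
\end{proposition}

\begin{proof}
\emph{Step 1: the constants.} Pick $b_x^*\in Bx$, subtract it from $B$, add it to $S$ and $T$, and replace $\psi$ by $\psi(\cdot+\|b_x^*\|)$. So we may assume $0\in Bx$. Fix $x_0\in D(S)\cap\inte D(B)$ and $s_0^*\in Sx_0$, and choose $m$ so that both $Sx$ and $Tx$ meet $m\BB^*$. Enlarging $E$, we always assume $x,x_0,v\in E$.

We shall use the following estimate twice. Suppose that $w$, $y^*$ and $\delta,m'\ge0$ satisfy $\la y^*,w\ra\ge-m'\|w\|$ and
\begin{equation}\label{apriori}
\|(y^*-z^*)|_E\|\le\delta,\qquad \tfrac12\|w-v\|^2+\tfrac12\delta^2+\la y^*-z^*,w-v\ra<\eta .
\end{equation}
Then $\frac12\|w-v\|^2+\frac12\delta^2<1+(m'+\kappa)\|w\|+\kappa\delta$. Hence $\|w\|$ and $\delta$ are at most a positive constant $C(m')$ depending only on $m'$ and $\kappa$.

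Put $C=C(m)$ and
\[
R=2+(\kappa+C+\|s_0^*\|)(\|x-x_0\|+C+\kappa),
\]
and take $B_R$ and $L$ from Lemma \ref{trunc}. By \eqref{growth} there is $\rho>0$ with
\begin{equation}\label{rho}
\psi(\rho+1+C+\kappa)+L(1+\|x\|+C)\le\rho .
\end{equation}
Choose $\rho'\in(\rho,\rho+1]$, $r\ge\rho+\rho'$, and $t_0\in(0,1]$ with $x+t_0C(m+\rho')\BB\subset U$. If $U=X$, then $t_0=1$ is allowed. If $B=0$ and $\psi\equiv M$, we can take $L=0$ and any $\rho>M$, and hence any $r>2M$.

\emph{Step 2: a family of problems for $T$.} Fix $t,\eta,v,z^*,E$, and set
\[
\Xi=\{\xi\in E^*:\|\xi\|\le\rho\},\qquad W_\xi=\{k^*\in\rho'\BB^*:k^*|_E=\xi\}.
\]
The sets $W_\xi$ are nonempty, convex and weak$^*$ compact. They also depend continuously on $\xi$. Indeed, let $k^*\in W_\xi$ and $\|\xi'-\xi\|=\eps$. Add to $k^*$ a norm-preserving extension of $\xi'-\xi$. Then form a convex combination with a norm-preserving extension of $\xi'$, giving the latter the weight $\eps/(\rho'-\rho+\eps)$. The result lies in $W_{\xi'}$, and its distance from $k^*$ is $O(\eps)$, uniformly in $k^*,\xi,\xi'$.

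Apply Lemma \ref{sel} to $u\mapsto T(x+t(v+u))-z^*$. We obtain continuous maps $\xi\mapsto w_\xi$ and $\xi\mapsto u_\xi^*\in Ty_\xi$, where $y_\xi=x+tw_\xi$, such that
\[
\tfrac12\|w_\xi-v\|^2+\sigma_{W_\xi}(w_\xi-v)+\tfrac12\delta_\xi^2+\la u^*_\xi-z^*,w_\xi-v\ra<\eta,
\]
with $\delta_\xi=\dist(z^*-u_\xi^*,W_\xi)$. All elements of $W_\xi$ agree on $E$. Consequently,
\begin{equation}\label{all}
\text{\eqref{apriori} holds for $w=w_\xi$, $\delta=\delta_\xi$ and every $y^*\in u_\xi^*+W_\xi$.}
\end{equation}
By monotonicity of $T$, each such $y^*$ satisfies $\la y^*,w_\xi\ra\ge-(m+\rho')\|w_\xi\|$. So $\|w_\xi\|\le C(m+\rho')$, and $y_\xi\in U$ for all $\xi$.

\emph{Step 3: a fixed point.} Put
\[
\beta_\xi=\psi(\|u_\xi^*\|)+L(1+\|y_\xi\|),\qquad\mu_\xi=\rho/\max\{\rho,\beta_\xi\}\in(0,1],
\]
and
\[
\Phi(\xi)=\big\{\mu_\xi(s^*-u_\xi^*+b^*)|_E:\ s^*\in Sy_\xi,\ \|s^*-u^*_\xi\|\le\psi(\|u^*_\xi\|),\ b^*\in B_Ry_\xi\big\}.
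\]
The distance in \eqref{close} is attained because $Sy_\xi$ is weak$^*$ closed. Thus $\Phi(\xi)$ is a nonempty convex subset of $\Xi$. The graph of $\Phi$ is closed by the Banach--Alaoglu theorem, (F1), Lemma \ref{trunc}, and the continuity of $y_\xi$, $u^*_\xi$, $\mu_\xi$ and $\psi$. Kakutani's theorem gives $\xi\in\Phi(\xi)$.

Drop the index $\xi$, take the corresponding $s^*$ and $b^*$, and let $k^*=\mu(s^*-u^*+b^*)$. Then $\|k^*\|\le\rho$ and $k^*\in W_\xi$. Define
\[
y^*=u^*+k^*=(1-\mu)u^*+\mu s^*+\mu b^* .
\]

\emph{Step 4: the truncations are inactive.} The monotonicity of $T$ and $S$ and Lemma \ref{trunc}(ii) give $\la y^*,w\ra\ge-m\|w\|$. By \eqref{all} and Step 1, $\|w\|\le C$ and $\delta\le C$. Hence $\|u^*\|\le\rho'+C+\kappa$, and \eqref{rho} shows that $\beta\le\rho$. So $\mu=1$ and $y^*=s^*+b^*$.

Next, $\la s^*-s_0^*,y-x_0\ra\ge0$ and $x+tv-x_0\in E$. Using \eqref{apriori}, we get
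\begin{align*}
\la b^*,y-x_0\ra&\le\la z^*-s_0^*,y-x_0\ra+t\la y^*-z^*,w-v\ra+\la y^*-z^*,x+tv-x_0\ra\\
&\le(\kappa+\|s_0^*\|)(\|x-x_0\|+C)+1+C(\|x-x_0\|+\kappa)<R .
\end{align*}
By Lemma \ref{trunc}(iii), $b^*\in By$, and so $y^*\in Ay$.

Finally, choose $\bar k^*\in W_\xi$ with $\|z^*-u^*-\bar k^*\|=\delta$, and put $e^*=k^*-\bar k^*$. Then $e^*\in E^\perp\cap r\BB^*$ and $\|y^*-z^*-e^*\|=\delta\le C$. This gives the bound on $y^*$ and turns \eqref{apriori} into \eqref{key}.
\end{proof}

\begin{remark}\label{max}
Maximality of $S+B$ was not used above, and it is automatic when $U=X$; compare the sum theorem in \cite{Yao}. Indeed, let $(z,z^*)$ be monotonically related to $Gr(S+B)$, and take $t=1$ and $v=z-x$. The last term on the left of \eqref{key} is then nonnegative. As $E$ increases and $\eta\to0$, we get $y\to z$ and $s^*+b^*\to z^*$ weak$^*$. Both summands are bounded, by Lemma \ref{trunc}(i) and the bound on $y^*$. So $z^*\in Sz+Bz$ by (F1).
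\end{remark}

The first consequence describes the faces. It was proved in \cite[Theorem 3.1]{NK} for uniformly convex $X$ and $X^*$; see also \cite[Proposition 3.1]{TNH}.

\begin{proposition}\label{face}
Let $A$ be maximal monotone and satisfy (H) at $x\in D(A)$. Then, for all $v\in X$,
\[
A(x;v)=\bwLs_{t\downarrow0,\ w\to v}A(x+tw).
\]
\end{proposition}

\begin{proof}
Let $x^*$ belong to the right-hand side, with nets $t_i,w_i,y_i^*$. Then $x^*\in Ax$. For $a^*\in Ax$, the inequality $\la y_i^*-a^*,w_i\ra\ge0$ passes to the limit. Hence $x^*\in A(x;v)$.

Conversely, let $x^*\in A(x;v)$. For $i=(E,n)\in\mathcal E\times\mathbb N$, apply Proposition \ref{minty} with $z^*=x^*$, $t_i=t_0/n$ and $\eta=1/n$. Since $\la y_i^*-x^*,w_i\ra\ge0$, we obtain
\[
\tfrac12\|w_i-v\|^2+\tfrac12\|y_i^*-x^*-e_i^*\|^2<\tfrac1n+\la y_i^*-x^*,v\ra .
\]
The nets $(w_i)$ and $(y_i^*)$ are bounded, so every weak$^*$ cluster point of $(y_i^*)$ lies in $Ax$. The upper limit of the right-hand side is therefore at most $0$. Thus $w_i\to v$ and $y_i^*-e_i^*\to x^*$. Since $e_i^*\in E^\perp$, the net $(e_i^*)$ tends weak$^*$ to $0$, and the proof is complete.
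\end{proof}

The second consequence reaches every boundary point of $Ax$, with a locally uniform bound.

\begin{proposition}\label{bdry}
Let $A$ be maximal monotone and satisfy (H) at $x\in D(A)$. Let $\kappa>1$, and let $r$ be as in Proposition \ref{minty}. For all $x^*\in\bd Ax$ with $\|x^*\|\le\kappa-1$, all $E\in\mathcal E$ and all $\eps\in(0,1)$, there are $(y,y^*)\in Gr(A)$ and $e^*\in E^\perp\cap r\BB^*$ with
\[
0<\|y-x\|<\eps,\qquad\|y^*-x^*-e^*\|<3\eps .
\]
In particular, $K_A(x)$ contains the weak$^*$ closure of every bounded subset of $\bd Ax$.
\end{proposition}

\begin{proof}
Choose $z^*\notin Ax$ with $\|z^*-x^*\|<\eps$. By weak$^*$ separation there are a unit vector $u$ and $\gamma\in(0,\eps)$ such that $\la z^*-a^*,u\ra\ge\gamma$ for all $a^*\in Ax$. We may assume $u\in E$. Apply Proposition \ref{minty} with $v=0$, $\eta=\gamma^2/2$ and $t<\eps/C$, and put $y=x+tw$.

If $w=0$, then $y^*\in Ax$ and $\|y^*-z^*-e^*\|<\gamma$. Evaluation at $u$ shows that this is impossible. So $0<\|y-x\|<\eps$. Moreover,
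\[
\la y^*-z^*,w\ra\ge\la x^*-z^*,w\ra\ge-\tfrac12\|w\|^2-\tfrac12\eps^2 .
\]
Now \eqref{key} gives $\|y^*-z^*-e^*\|^2<2\eps^2$, which proves the first assertion.

Let $\bar x^*$ lie in the weak$^*$ closure of $\bd Ax\cap(\kappa-1)\BB^*$. Given $(E,\eps)$, choose $x^*$ in this intersection with $\|(x^*-\bar x^*)|_E\|<\eps$, and take $(y,y^*)$ as above. Then $\|(y^*-\bar x^*)|_E\|<4\eps$ and $\|y^*\|\le\kappa+r+2$. The resulting net shows that $\bar x^*\in K_A(x)$.
\end{proof}

We come to the main result. For $x^*\in Ax$, the polar of $Ax-x^*$ in $X$ is
\[
P(x^*)=\{v\in X:\sigma_{Ax}(v)\le\la x^*,v\ra+1\}.
\]

\begin{theorem}\label{main}
Let $X$ be a real Banach space, and let $A:X\rightrightarrows X^*$ be a maximal monotone operator satisfying (H) at $x\in D(A)$. Then
\begin{equation}\label{exact}
\bwLs_{y\to x,\ y\ne x}Ay=\begin{cases}\bd Ax&\text{if $P(x^*)$ is norm compact for some $x^*\in Ax$,}\\ Ax&\text{otherwise.}\end{cases}
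\end{equation}
If $D(A)\ne\{x\}$, then in both cases
\begin{equation}\label{rep}
Ax=\co\Big\{\bwLs_{y\to x,\ y\ne x}Ay\Big\}+N_{\overline{D(A)}}(x).
\end{equation}
\end{theorem}

\begin{proof}
Write $K=K_A(x)$. By Proposition \ref{bdry}, $\bd Ax\subset K\subset Ax$.

Suppose that $P=P(x^*)$ is compact, and let $h=\sigma_P(\cdot-x^*)$. The bipolar theorem gives $Ax=\{h\le1\}$. As $\sigma_P$ is continuous and sublinear, $\inte Ax=\{h<1\}$. By \eqref{out}, $h\ge1$ on $Ay$ for every $y\ne x$. A bounded weak$^*$ convergent net converges uniformly on $P$, so $h\ge1$ on $K$. Hence $K=\bd Ax$.

To finish the proof of \eqref{exact}, we show that $P(x^*)$ is compact whenever $x^*\in Ax\setminus K$. Such a point lies in $\inte Ax$, so the closed set $P(x^*)$ is bounded. Let $n\in\mathbb N$. By Proposition \ref{bdry}, $x^*$ is not in the weak$^*$ closure of $\bd Ax\cap(x^*+n\BB^*)$. So there is $E\in\mathcal E$ for which $x^*+(E^\perp\cap n\BB^*)$ misses $\bd Ax$. This set is connected and contains $x^*$, so it lies in $Ax$. Therefore
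\[
\dist(v,E)=\sigma_{E^\perp\cap\BB^*}(v)\le1/n\qquad(v\in P(x^*)).
\]
It follows that $P(x^*)$ is totally bounded, and hence compact.

In \eqref{rep}, the inclusion $\supset$ follows from (F1). For the converse we use the ray argument of \cite{TNH}. Since $D(A)\neq\{x\}$, \eqref{out} shows that $Ax\ne X^*$, so there is $x_0^*\in\bd Ax$. Let $x^*\in\inte Ax$, and consider the ray $x^*+\lambda(x^*-x_0^*)$, $\lambda\ge0$. If it meets $\bd Ax$, then $x^*\in\co(\bd Ax)\subset\co K$. Otherwise it stays in $Ax$, and \eqref{out} gives $x^*-x_0^*\in N_{\overline{D(A)}}(x)$.
\end{proof}

\begin{corollary}\label{classes}
Let $A$ be maximal monotone on a real Banach space and let $x\in D(A)$. Condition (H) holds at $x$, so that Theorem \ref{main} applies, in each of the following cases:
\begin{itemize}
\item[(a)] $A$ is of type (D);
\item[(b)] $\inte D(A)\ne\varnothing$;
\item[(c)] $A=T+B$, where $T,B$ are maximal monotone, $T$ is of type (D), and $D(T)\cap\inte D(B)\ne\varnothing$;
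\item[(d)] $D(A)$ is closed and convex, and $y\mapsto\dist(0,Ay)$ is bounded on a neighborhood of $x$ in $D(A)$.
\end{itemize}
Every sum as in (c) is maximal monotone. If $D(A)$ is closed and convex, the points satisfying (d) form a dense relatively open subset of $D(A)$.
\end{corollary}

\begin{proof}
In (c), take $S=T$, $U=X$ and $\psi=0$; maximality follows from Remark \ref{max}. Cases (a) and (b) are (c) with $B=0$ and with $T=0$. In (d), take $S=A$, $B=0$ and $T=N_{D(A)}$. By (F1), $\dist(u^*,Ay)\le\dist(0,Ay)$ for $u^*\in Ty$, so a constant $\psi$ will do. The last assertion follows from Baire's theorem, since the sets $\{y:\dist(0,Ay)\le n\}$ are closed by (F1).
\end{proof}

\begin{corollary}
Let $X$ be an infinite-dimensional Banach space, and let $A$ be maximal monotone with $\inte D(A)\ne\varnothing$. Then
\[
Ax=\bwLs_{y\to x,\ y\ne x}Ay\qquad\text{for every }x\in X.
\]
\end{corollary}

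\begin{proof}
Both sides are empty if $x\notin D(A)$. Otherwise let $x^*\in Ax$. By (F2) and \eqref{out}, the sublinear function $\sigma_{Ax}-x^*$ is bounded above on some ball. So $P(x^*)$ contains a ball and is not compact. Now apply \eqref{exact}.
\end{proof}

When the deviation from type (D) is bounded, it also controls the approximation in norm. The case $M=0$ below contains the second part of \cite[Theorem 3.1]{TNH}.

\begin{corollary}\label{norm}
Let $A$ be maximal monotone and close to type (D) at $x$, with $\psi$ equal to a constant $M$. Then
\[
\liminf_{y\to x,\ y\ne x}\dist(x^*,Ay)\le2M\qquad(x^*\in\bd Ax).
\]
If $M=0$ and $D(A)\ne\{x\}$, then \eqref{rep} holds with $\sLs$ in place of $\bwLs$.
\end{corollary}

\begin{proof}
Proposition \ref{bdry} applies with any $r>2M$, which gives the estimate. If $M=0$, the set of norm limits lies between $\bd Ax$ and $Ax$. The proof of \eqref{rep} used nothing more.
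\end{proof}

\section{A representation formula for the support functions}\label{s4}

For $y\in D(A)$, let $a(y)$ be any element of least norm in the weak$^*$ closed set $Ay$. The next formula appears in \cite[Theorem 4.1]{TNH} for operators of type (D), under strict convexity assumptions on $X^*,X^{**}$ and Kadec-Klee assumptions on $X,X^*$. We deduce it from the face formula by the argument of \cite{NK,TNH}.

\begin{theorem}
Let $X$ be a real Banach space, and let $A$ be maximal monotone and satisfy (H) at $x\in D(A)$. Then, for all $v\in X$,
\[
\sigma_{Ax}(v)=\liminf_{t\downarrow0,\ w\to v}\la a(x+tw),w\ra,
\]
where the pairing is read as $+\infty$ if $x+tw\notin D(A)$.
\end{theorem}

\begin{proof}
Denote the right-hand side by $\ell(v)$. The function $\ell$ is lower semicontinuous, and $\ell\ge\sigma_{Ax}$ by monotonicity.

Suppose that $A(x;v)\ne\varnothing$. Proposition \ref{face} gives nets $t_i\downarrow0$ and $w_i\to v$ along which $a(x+t_iw_i)$ is bounded. A subnet converges weak$^*$ to some $z^*\in Ax$, so $\ell(v)\le\la z^*,v\ra\le\sigma_{Ax}(v)$.

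Now let $v$ be any vector with $\sigma_{Ax}(v)<\infty$. The Br{\o}ndsted--Rockafellar theorem \cite{BR} provides $v_n\to v$ with $\sigma_{Ax}(v_n)\to\sigma_{Ax}(v)$ and $A(x;v_n)=\partial\sigma_{Ax}(v_n)\ne\varnothing$. Hence $\ell(v)\le\liminf\ell(v_n)\le\sigma_{Ax}(v)$.
\end{proof}

\section{Sharpness of the representation formulas}\label{s5}

In this section $X$ is nonreflexive and $X^*$ is separable, for instance $X=c_0$. We build two operators by adding one point to the graph at a time. By Riesz's lemma, fix $\phi\in X^{**}$ with $\|\phi\|<1$ and $\dist(\phi,X)>1/2$. The first lemma uses Helly's theorem in the manner of James's characterizations of reflexivity.

\begin{lemma}\label{lift}
Let $\Sigma\subset X\times X^*$ be finite, $(u,u^*)\in X\times X^*$, $\alpha,\beta\ge0$ and $\theta\in[0,1]$. Put $\hat p=(u-\alpha\phi,u^*)$. There are $h\in\BB$ and $h^*\in2\BB^*$ with $\phi(h^*)=1$ such that $q=(u-\alpha h,u^*+\beta h^*)$ satisfies
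\[
c(q-q')=c(\hat p-q')-\alpha\beta\theta\qquad(q'\in\Sigma).
\]
\end{lemma}

\begin{proof}
By Helly's theorem, some $h_0\in\BB$ agrees with $\phi$ on the functionals $u^*-b^*$, $(b,b^*)\in\Sigma$. Let $E$ be spanned by $h_0$ and the vectors $u-b$. Since $\|\phi|_{E^\perp}\|=\dist(\phi,E)>1/2$, there is $h^*\in E^\perp\cap2\BB^*$ with $\phi(h^*)=1$. Choose $h_1\in\BB$ agreeing with $\phi$ on the same functionals and on $h^*$. Then $h=(1-\theta)h_0+\theta h_1$ has $\la h^*,h\ra=\theta$, and the identity follows by expansion.
\end{proof}

Given $Q\subset X\times X^*$, call a finite monotone set $\Sigma$ \emph{admissible} if $0\in\Sigma\subset Q\cup\{0\}$. Call $V\subset X\times X^*$ \emph{removable} if each admissible set lies in an admissible set to which no point of $V$ is monotonically related. Given countably many removable sets, we can treat them in succession. This produces a monotone set $G$, with $0\in G\subset Q\cup\{0\}$, such that no monotone extension of $G$ meets any of them.

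\begin{lemma}\label{remove}
Let $V\subset X\times X^*$. Suppose that each $p\in V$ has a number $n=n(p)\in\mathbb N$ with the following property: whenever $p$ is monotonically related to an admissible set $\Sigma$, there is $q$ such that $\Sigma\cup\{q\}$ is admissible, $c(p-q)\le-1/n$ and $\|p-q\|\le n$. Then $V$ is a countable union of removable sets.
\end{lemma}

\begin{proof}
By separability, $V$ splits into countably many sets $V'$, each having $n(p)=n$ constant and diameter at most $1/(4n^2)$. Let $\Sigma$ be admissible. If some $p\in V'$ is monotonically related to $\Sigma$, add the corresponding $q$. For every $p'\in V'$,
\[
c(p'-q)\le c(p-q)+\|p-q\|\,\|p'-p\|+\tfrac12\|p'-p\|^2<0.\qedhere
\]
\end{proof}

\begin{theorem}\label{sharp}
Let $X$ be a nonreflexive Banach space with separable dual.
\begin{itemize}
\item[(a)] There is a maximal monotone operator $A$ with $D(A)=X$ and bounded range such that $\sLs_{y\to0,\,y\ne0}Ay=\varnothing$.
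\item[(b)] There is a maximal monotone operator $A$ with $0\in A0$ and $D(A)\ne\{0\}$ such that $K_A(0)=\varnothing$.
\end{itemize}
\end{theorem}

\begin{proof}
Below, $\Sigma$ is admissible and $q'=(b,b^*)$ ranges over $\Sigma\setminus\{0\}$. When we verify the hypothesis of Lemma \ref{remove}, the point $p=(a,a^*)$ is monotonically related to $\Sigma$. The point $q$ then comes from Lemma \ref{lift}, applied to $\Sigma\cup\{p\}$ with parameters depending only on $p$. So $c(p-q)$ and a bound for $\|p-q\|$ depend only on $p$, and it suffices to check that
\[
q\in Q,\qquad c(q-q')\ge0,\qquad c(q-p)<0 .
\]

(a) Let
\begin{align*}
Q&=\{(b,b^*):b\ne0,\ \la b^*,b\ra\ge\|b\|^2,\ \phi(b^*)\ge1,\ \|b^*\|\le5\},\\
V&=\{(a,a^*):0<\|a\|\le\tfrac1{20},\ \|a^*\|\le\tfrac1{20},\ \la a^*,a\ra\ge0\}.
\end{align*}
We always take $\beta=2$ and $\|u^*\|\le1$, which ensures the last two conditions in $Q$. Let $p\in V$ and $\tau=\|a\|$.

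\emph{Case 1:} $c(p)>\tau^2$. Take $(u,u^*)=p$, $\theta=1/4$, and $\alpha\in(0,\tau)$ with $c(p)-\alpha\ge(\tau+\alpha)^2$. Then $c(q)\ge c(p)-\alpha$, so $q\in Q$. Also $c(q-p)=-\alpha/2$ and
\[
c(q-q')=c(p-q')+\alpha\phi(b^*-a^*)-\alpha/2>0 .
\]

\emph{Case 2:} $c(p)\le\tau^2$. Choose $j\in X^*$ with $\|j\|=\tau$ and $\la j,a\ra=\tau^2$. Take $(u,u^*)=p_1:=(a/2,\,a^*/2+j)$, $\alpha=\tau^2$ and $\theta=0$. Then $c(p_1)\ge\tau^2/2$ and $c(p_1-p)\le-\tau^2/4$. By \eqref{quad},
\begin{align*}
c(p_1-q')&=\tfrac12c(p-q')+\tfrac12c(q')-\tfrac14c(p)+\la j,\tfrac a2-b\ra\\
&\ge\tfrac12\|b\|^2-\tau\|b\|+\tfrac14\tau^2\ge-\tfrac14\tau^2 .
\end{align*}
Since $\|u^*\|$ and $\|u^*-a^*\|$ are at most $1/10$, it follows that
\[
c(q)\ge\tfrac25\tau^2,\qquad c(q-p)\le(-\tfrac14+\tfrac1{10})\tau^2,\qquad c(q-q')\ge(-\tfrac14+\tfrac9{10})\tau^2 .
\]
The first component of $q$ has norm between $0.45\,\tau$ and $0.55\,\tau$, so $q\in Q$. Thus Lemma \ref{remove} applies to $V$.

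Next, for a unit vector $v$ and $n\in\mathbb N$, the set $\{0\}\times\{a^*:\la a^*,v\ra>1/n\}$ is removable. To see this, take $j$ with $\|j\|=\la j,v\ra=1$, and use Lemma \ref{lift} with $(u,u^*)=\eps(v,j)$, $\alpha=0$ and $0<\eps<1/n$. As $c(q')>0$, we have $c(q-q')>0$ for small $\eps$. Moreover $c(q)=\eps^2$, so $q\in Q$, and $c(q-(0,a^*))=\eps^2-\eps\la a^*,v\ra<0$. Countably many of these sets cover $\{0\}\times(X^*\setminus\{0\})$.

We obtain a monotone set $G\subset X\times5\BB^*$ containing $0$, whose monotone extensions avoid $V$ and $\{0\}\times(X^*\setminus\{0\})$. By the Debrunner--Flor theorem (see \cite{Ph}), a maximal monotone subset of $X\times5\BB^*$ has domain $X$. Extend $G$ to such a subset, and then to a maximal monotone operator $A$. For $y^*\in Ay$ and $z\in X$, comparison with an element of $A(y+z)\cap5\BB^*$ gives $\la y^*,z\ra\le5\|z\|$. So the range is bounded. Finally, $A0=\{0\}$, while $\|y^*\|>1/20$ whenever $y^*\in Ay$ and $0<\|y\|\le1/20$. This proves (a).

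(b) Now let
\begin{align*}
Q&=\{(b,b^*):\la b^*,b\ra>0,\ \la b^*,b\ra\,\phi(b^*)\ge(1+\|b\|)^2\},\\
V&=\{p=(a,a^*):a\ne0,\ c(p)\ge0,\ c(p)\|a^*\|<1\}.
\end{align*}
For $p\in V$, choose $\lambda>c(p)$ with $\lambda\|a^*\|\le1$. If $c(p)=0$, require also $\lambda\|a^*\|\le\|a\|/2$. Take $j\in\BB^*$ with $\la j,a\ra=\|a\|$, and put
\[
d=-p/\lambda+(-\lambda\phi,j),\qquad\hat p=p+\eps d\qquad(0<\eps<\lambda).
\]
Thus $\hat p=(u-\alpha\phi,u^*)$, where $u=(1-\eps/\lambda)a$, $u^*=(1-\eps/\lambda)a^*+\eps j$ and $\alpha=\eps\lambda$. For any $z=(b,b^*)\in X\times X^*$, expansion gives
\begin{gather*}
c(\hat p-z)=(1-\eps/\lambda)\,c(p-z)+\eps\,\ell(z)+\eps^2c(d),\\
\text{where}\quad\ell(z)=\frac{c(z)-c(p)}\lambda+\lambda\phi(b^*-a^*)+\la j,a-b\ra .
\end{gather*}
On $Q$ we have $c(z)/\lambda+\lambda\phi(b^*)\ge2(1+\|b\|)$, and hence $\ell\ge\|a\|$. Also $\ell(p)=0$, and $\ell(0)\ge\|a\|/2$ if $c(p)=0$. So for a small $\eps$ depending only on $p$, the number $\gamma=\eps\|a\|/4$ satisfies
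\[
c(\hat p-q')>\gamma,\qquad c(\hat p)>\gamma,\qquad c(\hat p-p)<\gamma .
\]
Choose $\beta\ge\gamma/\alpha$ so large that $(c(\hat p)-\gamma)(\phi(u^*)+\beta)\ge(1+\|u\|+\alpha)^2$, and let $\theta=\gamma/(\alpha\beta)$. Then $q$ has the three required properties, so Lemma \ref{remove} applies to $V$.

Let $A$ be a maximal monotone extension of the resulting set $G$. The nonempty set $V$ is monotonically related to $\{0\}$, so $G$ meets $Q$ and $D(A)\ne\{0\}$. If $y\ne0$ and $y^*\in Ay$, then $\la y^*,y\ra\ge0$ and $(y,y^*)\notin V$. Hence $\|y^*\|^2\ge1/\|y\|$, and so $K_A(0)=\varnothing$.
\end{proof}

\begin{remark}
The operator in Theorem \ref{sharp}(a) satisfies (H) everywhere, and it is not of type (D) by Corollary \ref{norm}. Formula \eqref{rep} holds for it, but becomes false at $0$ if norm limits are used.

The operator in (b) violates \eqref{rep} at $0$. Yet it satisfies \eqref{close} with $S=A$, $T=N_{\{0\}}$ and $\psi(s)=s$. So \eqref{growth} cannot be dropped, and the restriction $k<1$ on the relative bound is optimal.
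\end{remark}

\end{document}
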